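\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Fault-tolerant universality and memory limitations of noisy SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abbe and Sandon proved that SGD on a polynomial-size neural net can emulate any efficient learning algorithm. Their emulation starts from carefully chosen weights and tolerates perturbations of size $1/(n^2T)$ over $T$ steps. We determine how far these requirements can be relaxed when weights and gradient coordinates are clipped to $[-1,1]$ and every weight receives Gaussian noise of standard deviation $\sigma$ at every step.

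(1) {\it Universality needs no initialization and survives arbitrarily large noise.} For one fixed Lipschitz activation and every $\sigma$ above an absolute constant, any online learner can be emulated by SGD. The net has $O(\sigma^2)$ edges per stored bit, plus a nearly linear-size computation component whose size does not depend on $\sigma$. The emulation works from {\it every} initialization, at {\it every} time after a logarithmic warm-up, and under additional adversarial perturbations of constant size.

(2) {\it The cost of $\sigma^2$ edges per bit is optimal.} A net with $|E|$ edges is no stronger than a streaming algorithm with about $|E|/\sigma^2$ bits of memory. It therefore needs $\Omega(\sigma^2\log^2(1/\CP))$ edges to learn efficiently a distribution with super-polynomially small cross-predictability $\CP$.

In particular, for $\sigma\ge\log n$, the smallest net that learns $n$-bit parities in polynomially many steps has $\Theta(\sigma^2n^2)$ edges.
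\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Context and this paper}

A neural net trained by stochastic gradient descent (SGD) can learn whatever a polynomial-time algorithm can learn from samples \cite{AS}. The proof stores a program in the initial weights, and shields it from training by making its gradient vanish. But a weight with no gradient is never repaired, so noise accumulates. For $n$ inputs and $T$ steps, Theorem 2 of \cite{AS} accordingly allows perturbations of size $1/(n^2T)$ per step. Moreover, its memory cells can be written only once, so the net must be sized for a horizon fixed in advance. This limitation is pointed out in \cite[Section 6.2]{AS}.

In the other direction, \cite[Section 5.3.1]{AS} shows that a finite-precision net with $|E|$ edges fails on parities under uniform noise that is $|E|$ times larger than its largest update. There is a wide gap between the two results. There is also a qualitative question: does universality depend on a fragile program planted in the weights?

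We study this question for bounded weights and bounded gradients, so that noise cannot be defeated by rescaling.

(i) No program has to be planted in the weights. We construct nets that SGD brings into working order from any initial weights, and keeps in working order indefinitely. Their memory is rewritable, and they recover from their rare failures by themselves.

(ii) The noise may be much larger than the whole range of the weights. Each weight is then close to a fresh random sign after every step. It suffices to enlarge the memory component in proportion to the noise variance.

(iii) This enlargement is necessary, for every architecture, activation, loss and initialization.

\subsection{Problem formulations and learning objectives}

Inputs lie in $\X=\{0,1\}^n$ and labels in $\{0,1\}$. A target $F$ is drawn from a distribution $P_\F$, and inputs $X_0,X_1,\dots$ are drawn independently from $P_\X$. A learner has {\it accuracy} $\alpha$ at time $t$ if, having seen $(X_i,F(X_i))$ for $i<t$, it predicts $F(X_t)$ correctly with probability $\alpha$. The probability includes the draw of $F$.

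Our positive results give good accuracy at all large enough times, even if an adversary who knows $F$ chooses the initial weights. Our negative results apply even if the designer of the net chooses both the initial weights and the stopping time, without knowing $F$. Logarithms are in base $2$.

\subsection{Informal results: noise, memory and cross-predictability}

Add Gaussian noise of standard deviation $\sigma\gg1$ to a number of order one, and clip the result to $[-1,1]$. The outcome is within $O(1/\sigma)$ of a uniform sign in total variation, and retains $O(1/\sigma^2)$ bits about the original number. This suggests the exchange rate
\[
\text{usable memory}\ \asymp\ \frac{\text{number of edges}}{\sigma^2}.
\]
We prove both directions. The main work is to attain this rate. There is no reliable encoder or decoder: all computation uses the same noisy weights, and the only way to write is to backpropagate the loss of a single output.

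The negative direction is expressed through the cross-predictability of \cite{AS},
\[
\CP=\E_{F,F'}\Big(\E_{X}(-1)^{F(X)+F'(X)}\Big)^2,
\]
where $F,F'\sim P_\F$ and $X\sim P_\X$ are independent.

{\bf Example.} Parities have $\CP=2^{-n}$. Given a budget of $|E|\ge Cn^2\log^2n$ edges, the largest noise level at which they can be learned in polynomially many steps is $\Theta(\sqrt{|E|}/n)$.

\section{Results}

\subsection{Definitions and models}

As in \cite{AS}, a neural net consists of an activation $\phi:\mathbb R\to\mathbb R$ and a directed acyclic graph $G$ with weights on its edge set $E$. There are $n$ input vertices, a constant vertex of value $1$, and an output vertex. Any vertex other than the inputs and the constant has a {\it pre-activation} $z$, the weighted sum of the values of its predecessors, and has value $\phi(z)$.

We write $W(x)$ for the output value under weights $W$, and $[\cdot]_1$ for coordinatewise clipping to $[-1,1]$. Gradients are computed by backpropagation. At a kink of $\phi$, either one-sided derivative may be used.

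\begin{definition}[Bounded noisy SGD]\label{def:sgd}
Start from $W^{(0)}\in[-1,1]^E$. At step $t=0,1,\dots$ the net receives a sample $(x_t,y_t)$, predicts $\hat y_t=\mathbf 1\{W^{(t)}(x_t)>1/2\}$, and is updated by
\begin{align*}
g^{(t)}&=\Big[\nabla_W\big(W(x_t)-y_t\big)^2\big|_{W=W^{(t)}}\Big]_1,\\
W^{(t+1)}&=\Big[W^{(t)}-g^{(t)}+\delta^{(t)}+\sigma Z^{(t+1)}\Big]_1 .
\end{align*}
The $Z^{(t)}$ are standard Gaussian vectors, independent of each other, of the data and of $W^{(0)}$. The perturbations $\delta^{(t)}$ satisfy $\|\delta^{(t)}\|_\infty\le10^{-3}$. They may be chosen by an adversary who knows the target and everything up to step $t$, but not the later samples or noise.
\end{definition}

This combines the two range restrictions considered in \cite{AS}: the one on gradients in their Section 2.3.1 and the one on weights in their Section 5.3. Both ranges and the learning rate are set to $1$. Every weight is trained and every weight is noisy.

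\begin{definition}
An online learner with memory $S$ and size $s\ge S+n$ is a pair of maps
\[
H:\{0,1\}^S\times\X\to\{0,1\},\qquad U:\{0,1\}^S\times\X\times\{0,1\}\to\{0,1\}^S,
\]
computed by Boolean circuits with at most $s$ gates of fan-in two in total. In state $q$, on the sample $(x,y)$, it predicts $H(q,x)$ and moves to the state $U(q,x,y)$.
\end{definition}

\subsection{Positive results}

\begin{theorem}\label{thm:main}
There are absolute constants $\sigma_0,C$ and a bounded, Lipschitz, piecewise linear activation $\phi$ with the following property. Let $(H,U)$ be an online learner with memory $S$ and size $s$. Let $\sigma\ge\sigma_0$, $0<\eps<1/2$ and $\ell=\log(s/\eps)$. Then there are a graph $G$ with
\begin{equation}\label{eq:size}
|E|\le C\big[(\sigma^2+\ell^2)(S+n+\ell)+s\ell\big]
\end{equation}
and a map $Q:[-1,1]^E\to\{0,1\}^S$ such that bounded noisy SGD on $(\phi,G)$ behaves as follows. For every initialization, every sequence of samples, every adversary and every $t\ge\lceil\log(1/\eps)\rceil+2$, with probability at least $1-\eps$,
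\begin{equation}\label{eq:emul}
\hat y_t=H\big(Q(W^{(t)}),x_t\big)\qquad\text{and}\qquad Q(W^{(t+1)})=U\big(Q(W^{(t)}),x_t,y_t\big).
\end{equation}
\end{theorem}

No time horizon appears in this statement. The state in which the emulated learner starts is arbitrary, which is harmless if the learner restarts itself periodically.

\begin{corollary}\label{cor:univ}
Suppose that an online learner with memory $S$ and size $s$, started in a fixed state, has accuracy $\alpha$ on $(P_\F,P_\X)$ at time $m\ge1$. For $\sigma\ge\sigma_0$ and $0<\eps<1/2$, there is a net that satisfies \eqref{eq:size} with $\ell=\log(sm/\eps)$ and a larger $C$, and that has accuracy at least $\alpha-\eps$ from every initialization, against every adversary, at all times $t\ge2m+O(\ell)$.

In particular, let $\sigma\ge\sigma_0$ be at most polynomial in $n$. If some polynomial-time algorithm learns $(P_\F,P_\X)$ from samples with accuracy $\alpha$, then a polynomial-size net has accuracy at least $\alpha-2^{-n}$, from every initialization and at all times beyond a polynomial.
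\end{corollary}

\begin{remark}
If the ambient Gaussian noise is below $\sigma_0$, the optimizer can add the difference itself. So, by clipping and injecting noise, SGD tolerates adversarial perturbations of size $10^{-3}$ at every step indefinitely. Also, since the initialization is arbitrary, the net relearns within $2m+O(\ell)$ steps whenever the target is redrawn or its weights are overwritten.
\end{remark}

\subsection{Negative results}

In this subsection $\delta^{(t)}=0$, and $W^{(0)}$ is independent of the target and the samples. The graph, the activation and $\sigma>0$ are arbitrary. The proofs use only that $g^{(t)}\in[-1,1]^E$ is a function of $t$, $W^{(t)}$ and the current sample. They therefore cover every loss.

A {\it streaming algorithm with $b$ bits} reads the samples once and has at most $2^b$ states between consecutive samples. Its transitions and output may depend on the time and on a public random seed. Its computation is unrestricted.

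\begin{theorem}\label{thm:sim}
For every net, $T\ge1$ and $0<\eps<1$, there is a streaming algorithm with
\[
6|E|/\sigma^2+2\log(T/\eps)+4
\]
bits whose output, on every sequence of $T$ samples, is within $\eps$ of $W^{(T)}$ in total variation.
\end{theorem}

\begin{theorem}\label{thm:cp}
There is an absolute constant $c>0$ such that the following holds whenever $\CP\le c$. If
\[
|E|\le c\,\sigma^2\log^2(1/\CP)\qquad\text{and}\qquad 1\le T\le\CP^{-c},
\]
then bounded noisy SGD has accuracy at most $1/2+\CP^{c}$ at time $T$.
\end{theorem}

\begin{corollary}\label{cor:par}
There are $c,C>0$ such that the following hold for uniformly random parities on uniform inputs, for all large $n$ and all $\sigma\ge\sigma_0$.
\begin{enumerate}
\item Some net with at most $C(\sigma^2+\log^2n)n^2$ edges has accuracy at least $1-2/n$, from every initialization and at all times $t\ge5n$.
\item Every net with at most $c\sigma^2n^2$ edges has accuracy at most $1/2+2^{-cn}$ at all times $1\le t\le2^{cn}$.
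\end{enumerate}
\end{corollary}

\subsection{Proof techniques: sign-blind computation and refreshed memory}

{\bf Negative results.} Before clipping, the next weight vector is Gaussian with a small mean. Rejection sampling describes it by its index in a public list of pure noise vectors. This gives a streaming algorithm, to which known memory-sample lower bounds apply.

\noindent{\bf Positive results.} The program is stored in the graph. Under large noise almost every weight is $\pm1$, with an unpredictable sign. With an even activation we build gates that work for most choices of signs, and redundancy makes them reliable. Their analysis uses only the latest noise, so it holds whatever happened earlier.

A bit is stored in a group of $\Theta(\sigma^2)$ edges entering one vertex. Backpropagation pushes all these weights in the same direction. One step later, their sum reveals the {\it magnitude} of the push, although its sign is uncontrolled. The computation component selects this magnitude by moving a downstream vertex between a steep and a shallow part of $\phi$. The whole memory is rewritten in this way at every step. Since the push is also proportional to the residual, the same mechanism records the label.

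The output vertex cannot be duplicated, and all gradients pass through it. It is protected by its own incoming edges, whose weights are refreshed by the gradient at every step.

\section{Related literature}

\subsection{Emulation by gradient methods}

The closest work is \cite{AS}, from which we take the division of the net into a computation component and a memory component. Abbe, Kamath, Malach, Sandon and Srebro \cite{AKMSS} extend universality to mini-batches and to clipped gradients of limited precision, including constant precision for single samples. Their error model rounds a zero gradient to exactly zero, so untouched weights do not degrade. Their construction uses a designed initialization, and its size grows with the number of steps.

Goel, Kakade, Kalai and Zhang \cite{GKKZ} use random initialization and restarts to compete with learners that have short descriptions. Chen, Liang and Wang \cite{CLW} separate ordinary SGD on Gaussian-initialized ReLU nets from fixed features. Neither treats persistent weight noise. We know of no earlier universality result that holds from every initialization, or under weight noise of constant relative size.

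Known limitations of randomly initialized nets use symmetry \cite{AB}, or properties of particular architectures and initial distributions \cite{ACHK,BS}. They do not conflict with Theorem \ref{thm:main}, whose graph is tailored to the learner.

\subsection{Reliable computation}

Representing a bit by a bundle of wires is due to von Neumann \cite{vN}, and restoring bundles with expanders goes back to Pippenger \cite{Pip}. Taylor \cite{Tay} introduced noisy memories that are repeatedly corrected with a code. Recovery from every state is Dijkstra's self-stabilization \cite{Dij}. To resolve undecided bundles we use the common-coin idea of Rabin \cite{Rab}. Gaier and Ha \cite{GH} found experimentally that an architecture can encode a behavior almost independently of its weights. Our contribution is to realize reliable computation, rewritable memory and access to labels within SGD itself, at the optimal rate in $\sigma$.

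\subsection{Memory-sample trade-offs}

Raz \cite{Raz} proved that parities require quadratic memory or exponentially many samples. We use the generalization by Garg, Raz and Tal \cite{GRT}. Simulating a noisy channel by rejection sampling is also standard; see \cite{HJMR}. Our negative results combine these two tools.

\section{Some challenging functions}

\subsection{Parities}

\begin{proof}[Proof of Corollary \ref{cor:par}]
Distinct parities are orthogonal, so $\CP=2^{-n}$ and part 2 follows from Theorem \ref{thm:cp}.

For part 1 we use online Gaussian elimination. The state consists of rows $r_1,\dots,r_n\in\mathbb F_2^{n+1}$, initially zero. A nonzero row $r_i$ has its first $1$ in position $i$. To insert $v=(x,y)$, go through $i=1,\dots,n$. If $v_i=1$, first set $r_i=v$ if the $i$th bit of $r_i$ is zero, and then replace $v$ by $v+r_i$. To predict, reduce $(x,0)$ by the rows in the same order and return its last bit.

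The memory and size are $O(n^2)$. With probability at least $1-2^{-n}$, a list of $m=2n$ inputs spans $\mathbb F_2^n$, and then all predictions are correct. Apply Corollary \ref{cor:univ} with $\eps=1/n$.
\end{proof}

\subsection{Monomials}

A uniformly random parity of degree $k\le n/2$ has $\CP=\binom nk^{-1}$. If $k\to\infty$, Theorem \ref{thm:cp} shows that learning it in polynomially many steps takes $\Omega(\sigma^2k^2\log^2(n/k))$ edges. The cross-predictability bound for noisy gradient descent in \cite[Theorem 3]{AS} needs large batches to exploit a small $\CP$. The present bound applies to single samples.

\section{Proofs of negative results}

\subsection{Proof of Theorem \ref{thm:sim}}

Put $\eta=\eps/(2T)$, $\Gamma=e^{4|E|/\sigma^2}/\eta$ and $M=\lceil2\Gamma/\eta\rceil$. The seed contains $W^{(0)}$, independent vectors $V_{t,i}\sim P_0:=\mathcal N(0,\sigma^2I)$ for $t\le T$ and $i\le M$, and the coins used below. The state after $t$ samples is an index $i\le M$. It stands for the weights $[V_{t,i}]_1$.

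Given the current weights $W$ and the next sample, let $a=W-g$, so that $\|a\|_2^2\le4|E|$. SGD would draw from $P_a=\mathcal N(a,\sigma^2I)$ and clip. Let $\lambda=dP_a/dP_0$. The streaming algorithm scans $V_{t+1,1},\dots,V_{t+1,M}$, accepts each with probability $\min(1,\lambda/\Gamma)$, and stores the first accepted index. If none is accepted, it stores $1$.

Since $\E_{P_a}\lambda=e^{\|a\|_2^2/\sigma^2}$, Markov's inequality gives $P_a(\lambda>\Gamma)\le\eta$. The measure $\min(\lambda,\Gamma)\,dP_0$ is thus dominated by $P_a$ and has mass at least $1-\eta$. Its normalization is the law of an accepted vector, and is within $\eta$ of $P_a$ in total variation. Each candidate is accepted with probability at least $1/(2\Gamma)$, so all are rejected with probability at most $e^{-1/\eta}\le\eta$.

The lists for different steps are independent, so the errors add up to at most $2T\eta=\eps$. Finally, $M\le12(T/\eps)^2e^{4|E|/\sigma^2}$. \qed

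\begin{remark}
The term $\sigma^2\log(1/\eps)$ in \eqref{eq:size} is also necessary. Fix an input $x$. One of the two predictions at $x$ is an event $A$ with $P_0(A)\ge1/2$. By Cauchy--Schwarz,
\[
P_0(A)^2\le P_a(A)\,\E_{P_a}\lambda^{-2}\le P_a(A)\,e^{4|E|/\sigma^2}.
\]
So, whatever it was trained on, the net makes that prediction with probability at least $e^{-4|E|/\sigma^2}/4$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:cp}}

We use the following case of the main result of \cite{GRT}.

\begin{quote}
There is $c_0>0$ such that the following holds for all large $r$. Consider a $\pm1$ matrix in which every submatrix with at least a $2^{-r}$ fraction of the rows and a $2^{-r}$ fraction of the columns has average entry at most $2^{-r}$ in absolute value. A column is chosen uniformly at random. A streaming algorithm receives independent uniform row indices, each with its entry in that column. With at most $c_0r^2$ bits and at most $2^{c_0r}$ samples, it identifies the column with probability at most $2^{-c_0r}$.
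\end{quote}

Write $\chi=\CP$, use $\pm1$ labels, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(P_\X)$. Apply Theorem \ref{thm:sim} with $\eps=\chi$, and fix a seed whose accuracy is at least the average. We obtain a deterministic streaming algorithm whose final state determines a predictor $\hat F:\X\to\{\pm1\}$. Let $A(f)=\E\langle\hat F,f\rangle$ when the target is $f$. The accuracy of SGD is at most
\begin{equation}\label{eq:acc}
\tfrac12+\tfrac12\E_FA(F)+\chi .
\end{equation}

Draw $f_1,\dots,f_N$ independently from $P_\F$, where $N=\lfloor\chi^{-1/4}\rfloor$. Their Gram matrix $\Sigma$ satisfies $\E\|\Sigma-I\|_F^2\le N^2\chi\le\sqrt\chi$. Hence $\|\Sigma\|_{\rm op}<2$ with probability at least $1-\sqrt\chi$.

Fix such a tuple and put $r=\lfloor(\log N-1)/4\rfloor=\Theta(\log(1/\chi))$. We claim that
\begin{equation}\label{eq:avg}
\frac1N\sum_{j=1}^NA(f_j)\le\sqrt2\cdot2^{-c_0r/2}.
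\end{equation}
The left side and $\Sigma$ are continuous in $P_\X$, so we may assume that $P_\X$ has rational probabilities. By duplicating inputs, we may then assume that it is uniform.

Consider the matrix $(f_j(x))_{x,j}$. Take a set $R$ of rows of density $a\ge2^{-r}$ and a set $B$ of $bN$ columns, with $b\ge2^{-r}$. The average entry of this submatrix has absolute value
\[
\frac{|\langle\mathbf 1_R,\sum_{j\in B}f_j\rangle|}{abN}\le\frac{\sqrt a\sqrt{2bN}}{abN}\le2^r\sqrt{2/N}\le2^{-r}.
\]
So the quoted result applies to this matrix. If $c$ is small enough, our algorithm uses at most $c_0r^2$ bits and $2^{c_0r}$ samples.

Since $\|\Sigma\|_{\rm op}<2$, we have $\sum_j\langle\hat F,f_j\rangle^2\le2$. The algorithm can therefore guess each column $j$ with probability at least $\langle\hat F,f_j\rangle^2/2$. By Jensen's inequality, it succeeds with probability at least $\frac12\big(\frac1N\sum_jA(f_j)\big)^2$. This proves \eqref{eq:avg}.

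Averaging over the tuple gives $\E_FA(F)\le\sqrt2\cdot2^{-c_0r/2}+\sqrt\chi$. With \eqref{eq:acc}, this proves the theorem for small enough $c$. \qed

\section{Proofs of positive results: fault-tolerant universality}

Fix the samples, the initialization and the adversary's strategy, including its coins. Let $\Hi_t$ be the history generated by $Z^{(1)},\dots,Z^{(t)}$. It determines $W^{(t)}$, $g^{(t)}$ and $\delta^{(t)}$.

\subsection{Constants, the activation and fresh weights}

Set $\theta=10^{-3}$ and $\beta=\theta/3$. We need two standard objects.

\medskip\noindent{\bf Samplers.} There is a constant $D$ such that, whenever $J$ is a power of $4$, some $D$-regular multigraph on $[J]$ has the following property.
\begin{quote}
(S) For every $A\subseteq[J]$, all but at most $\beta J/8$ vertices have a fraction of neighbors in $A$ that is within $0.1$ of $|A|/J$.
\end{quote}
Indeed, if all nontrivial normalized eigenvalues are at most $\lambda$ in absolute value, the squared deviations sum to at most $\lambda^2J/4$. So $\lambda^2\le\beta/200$ suffices. A fixed power of the Margulis--Gabber--Galil graph achieves this \cite[Section 8]{HLW}.

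\medskip\noindent{\bf Codes.} By Spielman \cite{Spi}, there is a constant $0<\rho<1/10$ such that messages of any length $N'$ have a binary code of length $N$, with $N'\le N=O(N')$, whose decoder corrects any $3\rho N$ errors. The encoder and decoder are circuits of size $O(N\log N)$.

\medskip
Put $p=\rho\beta^2/50$. We choose three more constants, each large in terms of all the previous ones: an integer $d\ge20$, then $C_1\ge1000$, then $\sigma_0$. Below, $c$ and the constants in $O(\cdot)$ are absolute. Set
\[
\nu=\frac1{100d},\qquad K=\frac3\nu,\qquad\kappa=\frac1{12K^2}.
\]

\begin{definition}[The activation]
Let $\Lambda_0$ be the least power of $100$ with $0.7\Lambda_0\ge6d+1$. Let $\psi$ be the continuous function on $[0,\infty)$ that equals
\[
\begin{array}{llll}
2&\text{on }[0,1/2],&\qquad3/4&\text{on }(0.7\Lambda,\,1.4\Lambda),\\[2pt]
\nu&\text{on }[1/2+\nu,\,0.7\Lambda_0-1],&\qquad1/4&\text{on }(1.4\Lambda+1,\,70\Lambda-1),
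\end{array}
\]
for $\Lambda=\Lambda_0,100\Lambda_0,100^2\Lambda_0,\dots$, and is linear in the gaps. Let $a(u)=0$ on $[0,0.1]\cup[1.9,2.1]$, let $a(u)=\kappa$ on the rest of $[1,3]$, and let $a(u)=K$ elsewhere. Define
\[
\phi(z)=\psi(|z|)+\operatorname{dist}\Big(\int_0^{|z|}a(u)\,du,\ 2\nu\mathbb Z\Big).
\]
\end{definition}

The second term is a zigzag with values in $[0,\nu]$. Thus $\phi$ is even and Lipschitz, and takes values in $[\nu,3]$. The profile $\psi$ sets its value up to $\nu$. Wherever $\psi$ and $a$ are locally constant, both one-sided derivatives satisfy $|\phi'(z)|=a(|z|)$.

We call the open intervals where $\psi$ was set to $3/4$ and $1/4$ the {\it upper} and {\it lower plateaus}. A vertex is on a plateau if its $|z|$ is, and then $|\phi'(z)|=K$. For every power $\Lambda\ge C_1$ of $100$,
\begin{equation}\label{eq:plat}
[0.9\Lambda,1.1\Lambda]\text{ lies in an upper plateau, and }[0.05\Lambda,0.55\Lambda]\text{ lies in a lower one.}
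\end{equation}

Let $\mu=\pp(|\sigma Z|<1)$ for a standard Gaussian $Z$, so that $1/(2\sigma)\le\mu\le1/\sigma$.

\begin{lemma}[Fresh weights]\label{lem:fresh}
Let $t\ge1$ and condition on $\Hi_{t-1}$. The weights $w_e=W_e^{(t)}$ are independent, and the following hold.
\begin{enumerate}
\item[(a)] $\pp(|w_e|<1)\le1/\sigma$, and each of the values $\pm1$ has probability at least $0.4$.
\item[(b)] $|\E w_e-\mu c_e|\le\theta\mu$, where $c_e=W_e^{(t-1)}-g_e^{(t-1)}+\delta_e^{(t-1)}\in[-3,3]$.
\item[(c)] For any $k$ edges and any numbers $h_e\ge h>0$, the sum $\sum_ew_eh_e$ lies in a given open interval of length $2h$ with probability at most $2/\sqrt k$.
\item[(d)] A vertex with $k\ge C_1/4$ predecessors, none of them an input vertex, is on a plateau with probability at least $1-\rho/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $w_e=[c_e+\sigma Z_e]_1$, which gives independence and (a). The function $c\mapsto\E[c+\sigma Z]_1$ vanishes at $0$. Its derivative is $\pp(|c+\sigma Z|<1)$, which lies in $[e^{-8/\sigma^2}\mu,\mu]$ for $|c|\le3$. This gives (b).

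By (a), each weight is a mixture that is a uniform sign with probability $0.8$. Condition on which weights use this component, say $j$ of them, and on the values of the others. The Littlewood--Offord bound of Erd\H os \cite{Erd} bounds the probability in (c) by $2^{-j}\binom j{\lfloor j/2\rfloor}\le(j+1)^{-1/2}$. As $j$ is binomial, $\E(j+1)^{-1}\le1/(0.8k)$, and (c) follows.

For (d), condition on the values of the predecessors, which lie in $[\nu,3]$. Then $|z|\le3k$. The part of $[-3k,3k]$ off the plateaus is covered by $O(d(d+\log k))$ open intervals of length $2\nu$. Apply (c) and take $C_1$ large.
\end{proof}

Until the proof of Theorem \ref{thm:main}, every probability concerns one step $t\ge1$ and is conditional on $\Hi_{t-1}$. When we analyze a subnet, we also condition on the weights upstream of it. This fixes its input values and leaves the law of its own weights unchanged.

\subsection{The computation component}

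A value is {\it off} if it lies in $[\nu,2\nu]$ and {\it on} if it lies in $[2,2+\nu]$. These are the {\it clean} values, and they represent $0$ and $1$. More loosely, a value is {\it low} if it lies in $[0,1/2]$ and {\it high} if it lies in $[0.6,3]$. A bit vector is {\it consistent} with a list of values in $[0,3]$ if it has $0$ at all low values and $1$ at all high values.

A {\it NOT vertex} has a single incoming edge. If its weight is $\pm1$, it maps low to on and high to off. A {\it source} is the end of a chain of two NOT vertices starting at the constant vertex. Its value is exactly $2$ with probability at least $1-2/\sigma$.

A {\it coin} is a vertex fed by two sources of its own. When all six weights involved are $\pm1$, its pre-activation is $0$ or $\pm4$. By Lemma \ref{lem:fresh}(a), it is on with probability at least $1/4$ and off with probability at least $1/4$.

\begin{lemma}[Sign-blind gates]\label{lem:gadget}
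Every Boolean function $f$ of at most $2D$ bits has a constant-size subnet, called a gadget, with the following property. For any input values in $[0,3]$, with probability at least $1-p$, its output is clean and represents $f(b)$ for some $b$ consistent with the inputs.
\end{lemma}

\begin{proof}
An {\it AND unit} attaches $d$ NOT vertices to each of its two inputs, and feeds all $2d$ of them into one vertex. Let the input values be $u_1,u_2$. We claim that, except with probability $2d/\sigma+4/\sqrt d$, the output is clean, is on if both inputs are high, and is off if one input is low.

Condition on the $2d$ first-level weights being $\pm1$. The final pre-activation is
\[
z=\phi(u_1)\sum_{i\le d}w_i+\phi(u_2)\sum_{i\le d}w_i',\qquad|z|\le6d .
\]
The output is on if $|z|\le1/2$, and off if $|z|\ge1/2+\nu$. There are three cases.
\begin{itemize}
\item If $\phi(u_1),\phi(u_2)\le1/(4d)$, then $|z|\le1/2$. This covers two high inputs.
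\item If some $u_j$ is low, then $\phi(u_j)\ge2$. By Lemma \ref{lem:fresh}(c), $|z|<1$ has probability at most $2/\sqrt d$.
\item Otherwise some $\phi(u_j)>1/(4d)>\nu$. By Lemma \ref{lem:fresh}(c), $1/2<|z|<1/2+\nu$ has probability at most $4/\sqrt d$.
\end{itemize}
This proves the claim.

The gadget first passes each input $u$ through the unit $\mathrm{AND}(u,u)$, which produces a clean consistent vector $b$. It then computes $f(b)$ with AND units and NOT vertices. Their number is bounded in terms of $D$ alone, so it suffices to take $d$ and then $\sigma_0$ large.
\end{proof}

A gadget {\it fails} if the event of Lemma \ref{lem:gadget} does not occur. A layer of $J$ parallel gadgets is {\it good} if at most $\beta J/2$ of them fail. Given the inputs of the layer, failures are independent. By the inequalities of Hoeffding and Chebyshev,
\begin{equation}\label{eq:layer}
\pp(\text{the layer is not good})\le\min\Big\{e^{-\beta^2J/8},\ \frac{16p}{\beta^2J}\Big\}.
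\end{equation}
A {\it bundle} is a list of $J$ vertices, where $J$ is a power of $4$. It {\it carries} a bit $b$ if all but at most $\beta J$ of its vertices are clean and represent $b$.

\begin{lemma}[Bundles]\label{lem:bundle}
The following subnets exist.
\begin{enumerate}
\item[(a)] For each Boolean function $f$ of two bits, a bundle gate with $O(J)$ edges. If its input bundles carry $b_1,b_2$, its output bundle carries $f(b_1,b_2)$ with probability at least $1-e^{-cJ}$.
\item[(b)] A funnel with $O(J)$ edges. If its input bundle carries $b$, its single output vertex is clean and represents $b$ with probability at least $1-\rho/2$.
\item[(c)] A converter with $O(J^2)$ edges. For any single input value in $[0,3]$, its output bundle carries a bit consistent with that value, with probability $1-O(e^{-cJ})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gadget $i$ takes the majority of each input bundle over the neighbors of $i$ in the sampler, and applies $f$. At most $2\beta J$ positions are wrong in either bundle. By (S), both majorities are forced to be right for all but $\beta J/8$ indices $i$. So a good layer carries $f(b_1,b_2)$.

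(b) Keep only the indices $i\le J/4$, and let gadget $i$ take the majority over the neighbors of $i$. If this layer is good, at most $\beta J/8+\beta J/8=\beta(J/4)$ of its outputs are wrong. It is therefore a bundle of size $J/4$ carrying $b$. Repeat until one vertex is left. Since $\beta<1$, that vertex is right. By \eqref{eq:layer}, the total failure probability is at most $16p\beta^{-2}\sum_{j\ge0}4^{-j}\le\rho/2$.

(c) Layer $0$ consists of $J$ identity gadgets that read the input. It is followed by $J$ further layers, each with a coin of its own. In these layers, gadget $i$ reads the coin and the neighbors of $i$ in the preceding layer. It outputs $b$ if more than $2/3$ of these neighbors equal $b$, and outputs the coin if there is no such $b$.

Let $b_j$ be the bit most often represented by clean values in layer $j-1$, with ties broken arbitrarily. Coin $j$ is independent of the earlier layers. So, with probability at least $1-(3/4)^J-(J+1)e^{-\beta^2J/8}$, all layers are good and some coin $j$ represents $b_j$. Assume this.

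If a layer carries $b$, then by (S) all but $\beta J/8$ gadgets of the next layer see more than a $2/3$ fraction of $b$. The next layer thus carries $b$, whatever its coin does. If the input is low or high, layer $0$ carries the corresponding bit, and we are done.

For any other input, consider a layer $j$ whose coin represents $b_j$. Layer $j-1$ is good, so more than a $0.45$ fraction of it represents $b_j$. By (S), all but $\beta J/8$ gadgets of layer $j$ see more than a $1/3$ fraction of $b_j$. Unless they fail, these gadgets output $b_j$. So layer $j$ and all later layers carry $b_j$.
\end{proof}

Part (c) requires no promise on its input. It turns whatever the memory contains into a Boolean vector, and this is what permits recovery from arbitrary weights.

\subsection{The memory component}

A {\it bank} is a set of $k$ edges entering the same vertex. If its weights are $w_i$ and the values at its tails are $h_i$, its {\it sum} is $\sum_iw_ih_i$. The bank is {\it typical at level} $\bar h\in\{0,2\}$ at step $t\ge1$ if:
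\begin{enumerate}
\item[(T1)] all but at most $\theta k$ of the $h_i$ are within $\theta$ of $\bar h$;
\item[(T2)] $|\sum_iw_i|\le\theta k$;
\item[(T3)] $|\sum_ih_i(w_i-\E[w_i\mid\Hi_{t-1}])|\le\theta\mu k$.
\end{enumerate}
By Lemma \ref{lem:fresh}(b), $|\E w_i|\le4\mu\le\theta/2$. The $h_i$ depend only on upstream weights. Hoeffding's inequality therefore shows that (T2) and (T3) hold except with probability $O(e^{-c\mu^2k})$. If the tails are distinct sources, the same is true of (T1) with $\bar h=2$.

\begin{lemma}[A bank remembers its last gradient]\label{lem:bank}
Suppose that a bank is typical at step $t$, and typical at level $\bar h$ at step $t+1$. Suppose that all but at most $\theta k$ of its clipped gradients $g_i^{(t)}$ are within $\theta$ of some $\bar g\in[-1,1]$. Then its sum at step $t+1$ is within $0.03\mu k$ of $-\mu k\bar g\bar h$.
\end{lemma}

\begin{proof}
Let $h_i$ be the tail values at step $t+1$, and let $c_i=W_i^{(t)}-g_i^{(t)}+\delta_i^{(t)}$. By (T3) and Lemma \ref{lem:fresh}(b), the sum is within $4\theta\mu k$ of $\mu\sum_ih_ic_i$. By (T1), $\sum_i|h_i-\bar h|\le4\theta k$. So replacing each $h_i$ by $\bar h$ costs at most $12\theta\mu k$. Finally, by (T2) at step $t$,
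\[
\Big|\sum_ic_i+k\bar g\Big|\le\Big|\sum_iW_i^{(t)}\Big|+\sum_i|g_i^{(t)}-\bar g|+\sum_i|\delta_i^{(t)}|\le\theta k+3\theta k+\theta k .
\]
This costs at most $10\theta\mu k$. The total error is at most $26\theta\mu k$.
\end{proof}

Let $\Lambda$ be the least power of $100$ with $\mu\Lambda\ge C_1$, and fix $k=\lceil\Lambda/(2\mu)\rceil$. Then
\[
\Lambda/2\le\mu k\le\Lambda/2+1,\qquad\mu^2k\ge C_1/2,\qquad k=O(\sigma^2).
\]

\begin{definition}[Cells]
A cell consists of the following parts.
\begin{enumerate}
\item A storage vertex $u$, fed only by a bank of edges from sources of its own. The bank has $k$ edges in a data cell and $4k$ edges in a label cell.
\item Two NOT vertices in series, $u\to u'\to u''$. The rest of the net reads the cell only at $u''$.
\item A valve vertex $v$, with incoming edges from $u$ and from a control vertex. Its only outgoing edge goes to the output vertex.
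\end{enumerate}
The control of a data cell is supplied by the computation component. The control of a label cell is a source of its own.
\end{definition}

A cell is {\it sound} at a step if its bank is typical at level $2$, the vertex $u$ is on a plateau, and the five edges in parts 2 and 3 have weights $\pm1$. For a label cell we also require that its control is on.

Given $\Hi_{t-1}$, soundness depends only on the cell's own weights. By Lemma \ref{lem:fresh} and the choice of $C_1$ and $\sigma_0$,
\begin{equation}\label{eq:sound}
\text{the cells are sound independently, each with probability at least }1-\rho/2 .
\end{equation}

A step is {\it awake} if the output vertex is on a plateau. The prediction is then $1$ on an upper plateau and $0$ on a lower one. The residual $r=|W^{(t)}(x_t)-y_t|$ is within $\nu$ of $1/4$ if the prediction is right, and within $\nu$ of $3/4$ if it is wrong.

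\begin{lemma}[Writing and reading]\label{lem:cell}
Suppose that step $t\ge1$ is awake, that a cell is sound at steps $t$ and $t+1$, and that its control is clean at step $t$. Then $u''$ is clean at step $t+1$. In a data cell, it is on exactly when the control was off at step $t$. In a label cell, it is on exactly when $\hat y_t\ne y_t$.
\end{lemma}

\begin{proof}
At step $t$, the value of $u$ is within $\nu$ of $1/4$ or $3/4$. Hence $u'$ is clean, and the pre-activation of $u''$ lies where $\phi'=0$. No gradient returns to $u$ through $u'$, so only the path through the valve contributes.

The weights on this path are $\pm1$, and both $u$ and the output are on plateaus. Before clipping, the gradient on a bank edge with tail value $h_i$ is therefore
\[
\pm\,2r\cdot K\cdot|\phi'(z_v)|\cdot K\cdot h_i,
\]
with the same sign for all $i$.

If the control is off, $|z_v|$ is within $3\nu$ of $1/4$ or $3/4$. Then $|\phi'(z_v)|=K$, and all these gradients are clipped to the same value $\pm1$.

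If the control is on, $|z_v|$ is within $2\nu$ of $2\pm1/4$ or $2\pm3/4$. Then $|\phi'(z_v)|=\kappa$, and the gradient is $\pm rh_i/6$. When $|h_i-2|\le\theta$, its absolute value is within $\theta$ of $1/12$ for a right prediction, and of $1/4$ for a wrong one.

Lemma \ref{lem:bank}, with $\bar h=2$, now gives the pre-activation of $u$ at step $t+1$:
\[
\begin{array}{l|c|c|c}
&|\bar g|&|z_u|/\Lambda&\text{error at most}\\\hline
\text{data cell, control off}&1&1&0.02\\
\text{data cell, control on}&1/12\text{ or }1/4&1/12\text{ or }1/4&0.02\\
\text{label cell, }\hat y_t\ne y_t&1/4&1&0.07\\
\text{label cell, }\hat y_t=y_t&1/12&1/3&0.07
\end{array}
\]
By \eqref{eq:plat}, $u$ is high in the first and third rows and low in the others. The two NOT vertices turn high into on and low into off.
\end{proof}

\subsection{Emulation of arbitrary online learners}

{\bf The net.} Let the bundle size $J$ be the least power of $4$ above $C_2\ell$, for a large constant $C_2$. Take a code for messages $(q,x)\in\{0,1\}^{S+n}$, padded so that its length satisfies $J\le N=O(S+n+J)$. The net has $N$ data cells and $J$ label cells.

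Consider the following Boolean circuit. Its inputs are $N$ data bits, $J$ label bits and the current input $x$.
\begin{enumerate}
\item Decode the data bits to a pair $(q^-,x^-)$. Let $e$ be the majority of the label bits.
\item Compute $q=U\big(q^-,\,x^-,\,H(q^-,x^-)\oplus e\big)$.
\item Output the prediction bit $H(q,x)$ and the bitwise complement of the codeword of $(q,x)$.
\end{enumerate}
It has $O(s+N\log N)$ gates. Attach a converter to each input vertex and to the vertex $u''$ of each cell, and replace each gate by a bundle gate. For $j\le N$, pass the bundle of the $j$th complemented code bit through a funnel. The output of this funnel is the control of data cell $j$.

It remains to describe the edges into the output vertex. Let $\Lambda'$ be the least power of $100$ with $\mu\Lambda'\ge C_1N$, and let $k'=\lceil\Lambda'/(4\mu)\rceil$. Then $\mu^2k'\ge N\ge J$ and $k'=O(\sigma^2N)$. Besides the $N+J$ valve edges, the output receives two banks of $k'$ edges each:
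\begin{itemize}
\item the {\it base bank} comes from $k'$ sources;
\item the {\it prediction bank} comes from a layer of $k'$ identity gadgets. Each reads one vertex of the prediction bundle, and each such vertex is read at most $2k'/J$ times.
\end{itemize}

The graph is acyclic, since storage vertices are fed only by sources and valves feed only the output. The cells and the output banks use $O(\sigma^2N)$ edges. The converters use $O(NJ^2)$ edges. The gates and funnels use $O((s+N\log N)J)$ edges. As $\log N=O(J)$, this gives \eqref{eq:size}.

The converters attached to the cells do not depend on $x$. Define $Q(W)$ by rounding each of their output bundles to $1$ if most of its vertices are on and to $0$ otherwise, and then applying instructions 1 and 2. Write $q_t=Q(W^{(t)})$.

\begin{definition}
A step $t\ge1$ is regular if the following hold.
\begin{enumerate}
\item[(R1)] At most $\rho N$ data cells and at most $\rho J$ label cells are not sound.
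\item[(R2)] Every converter carries a consistent bit, and every bundle gate computes its function.
\item[(R3)] All but at most $\rho N$ funnels cleanly output the bit carried by their bundle.
\item[(R4)] The base bank is typical at level $2$, and the prediction bank is typical at level $2H(q_t,x_t)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
Given any history $\Hi_{t-1}$, step $t\ge1$ is awake with probability at least $1/2$, and regular with probability $1-O((s+N\log N)e^{-cJ})$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma \ref{lem:fresh}(d).

Property (R1) follows from \eqref{eq:sound} and Hoeffding's inequality, and (R2) from Lemma \ref{lem:bundle} and a union bound. Given upstream weights for which (R2) holds, the funnels fail independently, each with probability at most $\rho/2$. This gives (R3).

Under (R2), the prediction bundle carries $H(q_t,x_t)$. If the layer of $k'$ identity gadgets is good, at most $2\beta k'+\beta k'/2\le\theta k'$ of its outputs are wrong. Clean values are within $2\nu\le\theta$ of $0$ or $2$, so (T1) holds for the prediction bank. The other conditions in (R4) fail with probability $O(e^{-c\mu^2k'})=O(e^{-cJ})$.
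\end{proof}

\begin{lemma}[One step]\label{lem:step}
Suppose that steps $t$ and $t+1$ are regular and that step $t$ is awake. Then:
\begin{enumerate}
\item[(a)] step $t+1$ is awake, and $\hat y_{t+1}=H(q_{t+1},x_{t+1})$;
\item[(b)] $q_{t+1}=U\big(q_t,\,x_t,\,H(q_t,x_t)\oplus\hat y_t\oplus y_t\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At step $t$, the gradients on the edges into the output have a common sign. Their absolute values are at least $2\cdot\frac15\cdot K\nu>1$. They are therefore all clipped to the same $\bar g\in\{\pm1\}$.

Let $b=H(q_{t+1},x_{t+1})$. By Lemma \ref{lem:bank}, at step $t+1$ the two banks together contribute $-\bar g\mu k'(2+2b)$, up to an error of $0.06\mu k'$. The valves contribute at most $3(N+J)\le0.006\Lambda'$ in absolute value. Also $\Lambda'/4\le\mu k'\le\Lambda'/4+1$. So the output's $|z|$ is within $0.03\Lambda'$ of $\Lambda'$ if $b=1$, and of $\Lambda'/2$ if $b=0$. Apply \eqref{eq:plat}.

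(b) At step $t$, the bundles entering the funnels carry the complemented codeword of $(q_t,x_t)$. Discard the data cells that are not sound at step $t$ or $t+1$, or whose funnel failed at step $t$. There are at most $3\rho N$ of them.

By Lemma \ref{lem:cell} and (R2), at step $t+1$ the converter of every other data cell carries the right bit of that codeword. So the decoder returns $(q_t,x_t)$. In the same way, all but at most $2\rho J<J/2$ of the label bits equal $\hat y_t\oplus y_t$. The claim follows from the definition of $Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\tau=\lceil\log(1/\eps)\rceil+1$ and $t\ge\tau+1$. By Lemma \ref{lem:regular}, one of the steps $t-\tau,\dots,t-1$ is awake, except with probability $2^{-\tau}\le\eps/2$. For $C_2$ large, the same lemma shows that all the steps $t-\tau,\dots,t+1$ are regular, except with probability $\eps/2$.

On both events, repeated use of Lemma \ref{lem:step}(a) shows that step $t$ is awake and that $\hat y_t=H(q_t,x_t)$. Lemma \ref{lem:step}(b) then gives $q_{t+1}=U(q_t,x_t,y_t)$.
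\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:univ}]
Build a new learner with a working register, a frozen register and a counter modulo $m$. Illegal counter values are treated as $m-1$. It predicts from the frozen register and applies $U$ to the working register. Whenever the counter wraps around, it copies the updated working register to the frozen one, and resets the working register to the prescribed starting state.

This learner has memory $2S+\lceil\log m\rceil$ and size $O(s+\log m)$. Start it in any state and run it for $2m$ steps. Its frozen register then holds the result of a complete run of the original learner on $m$ consecutive samples from these steps. The position of that block depends only on the starting state.

Apply Theorem \ref{thm:main} to the new learner with error $\eps/(2m+1)$. Let $t'=t-2m$ be past the warm-up. With probability at least $1-\eps$, \eqref{eq:emul} holds at all the steps $t',\dots,t$. On this event, $\hat y_t$ is the prediction of the new learner started at time $t'$ in the state $Q(W^{(t')})$. Given $F$ and $W^{(t')}$, the inputs $X_{t'},\dots,X_t$ are independent with law $P_\X$. That prediction is therefore right with probability $\alpha$, which proves the first claim.

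For the second claim, fix the coins of the algorithm so that its accuracy is at least $\alpha$. Storing the last $m$ samples and running the algorithm on them is an online learner of polynomial memory and size. Take $\eps=2^{-n}$.
\end{proof}

\subsection{Additional comments on the emulation}

The construction is not practical. Its constants are very large, its activation is artificial, and its graph depends on the learner and on $\sigma$. The proof uses batch size one and both kinds of clipping. We make no claim about standard activations or unclipped SGD.

For parities, the two bounds match up to a constant when $\sigma\ge\log n$, and differ by a factor $O(\log^2n)$ at constant noise. The excess comes entirely from the computation component. We do not know whether any of it is necessary.

\end{document}
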